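# A short proof of strong convergence for composite resolvent schemes in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Cholamjiak, Cho and Suantai proved that a shrinking projection scheme built on a composition of Bregman resolvents converges strongly to a common zero of finitely many maximal monotone operators in a reflexive Banach space, provided such a zero exists and the errors tend to zero. We give a short proof of their theorem. Its main step evaluates the affine function defining each new half-space on the segment from the limit of the iterates to a common zero. This controls all the resolvents at once and needs no estimate of gradients in the dual norm. The real-valued, lower semicontinuous convex function generating the distance only has to be Gâteaux differentiable and totally convex on bounded sets, and each sequence of resolvent parameters only has to have a positive upper limit.

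**AMS Subject Classification:** 47H05, 47H09, 47J25

**Keywords:** Maximal monotone operator, Shrinking projection method, Bregman distance, Resolvent, Totally convex function

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. An operator $A:E\to2^{E^*}$ with graph $G(A)$ is *monotone* if $\langle x^*-w^*,x-w\rangle\ge0$ for all $(x,x^*),(w,w^*)\in G(A)$. It is *maximal monotone* if, in addition, $G(A)$ contains each pair $(x,x^*)$ that satisfies this inequality for all $(w,w^*)\in G(A)$. In that case the zero set $A^{-1}(0^*)$ is closed and convex. Minimizers of convex functions and solutions of monotone variational inequalities are the standard examples of such zeros.

The proximal point algorithm of Martinet [1] and Rockafellar [2] approximates a zero by iterating resolvents, but in general it converges only weakly. One way to obtain strong convergence is the shrinking projection method of Takahashi, Takeuchi and Kubota [3]. Kimura and Takahashi [4] analyzed that method through Mosco convergence, which allowed weaker assumptions on the space. Projection schemes with general Bregman distances and errors were developed by Reich and Sabach [5,6] and, for products of resolvents, by Sabach [7].

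In 2011, Cholamjiak, Cho and Suantai [8] considered the following scheme for maximal monotone operators $A_1,\dots,A_N$ (the notation is recalled in Section 2):

$$
\begin{cases}
x_1\in E,\quad C_1=E,\\
y_n=\mathrm{Res}^f_{\lambda_n^NA_N}\circ\cdots\circ\mathrm{Res}^f_{\lambda_n^1A_1}(x_n+e_n),\\
C_{n+1}=\{z\in C_n: D_f(z,y_n)\le D_f(z,x_n+e_n)\},\\
x_{n+1}=P^f_{C_{n+1}}(x_1),\quad \forall n\ge1.
\end{cases}\tag{1.1}
$$

They took a Legendre function $f:E\to\mathbb R$ that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Their main result [8, Theorem 3.1] states that $x_n\to P_F^f(x_1)$ if $F:=\bigcap_iA_i^{-1}(0^*)\neq\emptyset$, $e_n\to0$ and $\liminf_n\lambda_n^i>0$ for each $i$. After showing that $\{x_n\}$ converges, they prove that $y_n-x_n\to0$ and transfer this to $E^*$ by uniform continuity of $\nabla f$. They then work backward through the composition, passing at each stage from Bregman distances to norms and from norms to gradients.

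Two later treatments are close to this setting. Bauschke, Chen and Wang [9] gave a concise analysis of the shrinking method in finite dimensions, without errors. Uba [10, Theorem 4.4] treats sequences of mappings in reflexive spaces, under stronger assumptions on $f$ and under the NST-condition, which would still have to be verified for the compositions in (1.1). Both proofs first show that $\{y_n\}$ is bounded and then that $y_n-x_n\to0$.

In this article, we replace these intermediate arguments by a single inequality. The function $h_n=D_f(\cdot,x_n+e_n)-D_f(\cdot,y_n)$ is affine, and it is nonnegative at $q=\lim_n x_n$. Therefore

$$
t\,h_n(p)\le D_f\big(q+t(p-q),\,x_n+e_n\big),\qquad p\in F,\ 0<t<1 .
$$

The limit of the right side as $n\to\infty$ is $o(t)$ by the definition of the derivative, so $h_n(p)\to0$. Since $h_n(p)$ dominates the sum of the Bregman lengths of all $N$ resolvent steps, the theorem follows quickly. The proof uses neither uniform Fréchet differentiability nor boundedness of $f$ on bounded sets. We also recover the application to convex minimization given in [8].

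## 2. Preliminaries and lemmas

Throughout, $f:E\to\mathbb R$ is convex, lower semicontinuous and Gâteaux differentiable. Like every finite lower semicontinuous convex function on a Banach space, it is continuous. Its *Bregman distance* is

$$
D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ \ge 0 .
$$

We also assume that $f$ is *totally convex on bounded sets*, which means that

$$
\nu_f(B,t):=\inf\{D_f(y,x):x\in B,\ \|y-x\|=t\}>0
$$

for every nonempty bounded $B\subset E$ and every $t>0$.

The facts in this section are standard (see [5,11,12]). We include the arguments so that nothing from [8] is needed.

Since $D_f(\cdot,x)$ is convex and vanishes at $x$, we have $D_f(y,x)\ge\nu_f(B,t)\|y-x\|/t$ whenever $x\in B$ and $\|y-x\|\ge t$. Thus $D_f(\cdot,x)$ has bounded sublevel sets, $f$ is strictly convex, and

$$
x\in B,\quad D_f(y,x)<\nu_f(B,t)\quad\Longrightarrow\quad\|y-x\|<t. \tag{2.1}
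$$

By reflexivity, $D_f(\cdot,x)$ therefore has exactly one minimizer on each nonempty closed convex set $C$. This is the *Bregman projection* $P_C^f(x)$.

For a maximal monotone operator $A$ and $\lambda>0$, the *resolvent* is $\mathrm{Res}^f_{\lambda A}=(\nabla f+\lambda A)^{-1}\circ\nabla f$. If $A$ has a zero, this is a single-valued map on all of $E$. That fact is implicit in the formulation of (1.1), and Remark 3.5 verifies it under our assumptions.

**Lemma 2.1.** *Let $x,z\in E$.*

(a) *The function $w\mapsto D_f(w,x)-D_f(w,z)$ is continuous and affine.*

(b) *If $z=P_C^f(x)$ and $w\in C$, then $D_f(w,z)\le D_f(w,x)-D_f(z,x)$.*

(c) *If $z=\mathrm{Res}^f_{\lambda A}(x)$ and $(w,w^*)\in G(A)$, then*

$$
D_f(z,x)+\lambda\langle w^*,z-w\rangle\le D_f(w,x)-D_f(w,z).
$$

*Proof.* Expanding the definition gives the three-point identity

$$
D_f(w,x)-D_f(w,z)=D_f(z,x)+\langle\nabla f(x)-\nabla f(z),z-w\rangle ,
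$$

which proves (a). In (b), the last term is the derivative of $D_f(\cdot,x)$ at the minimizer $z$ in the direction $w-z$, so it is nonnegative. In (c), we have $\nabla f(x)-\nabla f(z)\in\lambda Az$, so by monotonicity the last term is at least $\lambda\langle w^*,z-w\rangle$. ∎

**Lemma 2.2.** *For each $w\in E$, the function $D_f(w,\cdot)$ is continuous.*

*Proof.* Let $v_n\to v$. For $t>0$, convexity gives

$$
\frac{f(v_n)-f(v_n-t(w-v_n))}{t}\le\langle\nabla f(v_n),w-v_n\rangle\le\frac{f(v_n+t(w-v_n))-f(v_n)}{t}.
$$

Let $n\to\infty$, using the continuity of $f$, and then let $t\to0^+$. Both bounds tend to $\langle\nabla f(v),w-v\rangle$, so the middle term converges to this number. Hence $D_f(w,v_n)\to D_f(w,v)$. ∎

## 3. Strong convergence theorems

The hypotheses of [8, Theorem 3.1] imply those of the next theorem, and the scheme and conclusion are the same.

**Theorem 3.1.** *Let $E$ be a real reflexive Banach space, and let $f:E\to\mathbb R$ be convex, lower semicontinuous, Gâteaux differentiable and totally convex on bounded sets. Let $A_1,\dots,A_N:E\to2^{E^*}$ be maximal monotone with $F:=\bigcap_{i=1}^NA_i^{-1}(0^*)\ne\emptyset$. Suppose that $e_n\to0$ in $E$ and that the numbers $\lambda_n^i>0$ satisfy $\limsup_{n\to\infty}\lambda_n^i>0$ for each $i$. Then the sequence $\{x_n\}$ in (1.1) is well defined and converges strongly to $P_F^f(x_1)$.*

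*Proof.* Put $z_n^0=x_n+e_n$ and $z_n^i=\mathrm{Res}^f_{\lambda_n^iA_i}(z_n^{i-1})$ for $1\le i\le N$, so that $z_n^N=y_n$. By Lemma 2.1(a), the function

$$
h_n(w):=D_f(w,z_n^0)-D_f(w,y_n)
$$

is continuous and affine, and $C_{n+1}=\{w\in C_n:h_n(w)\ge0\}$. For $p\in F$, apply Lemma 2.1(c) with $(w,w^*)=(p,0^*)$ to each of the $N$ resolvents and add the results:

$$
0\le\sum_{i=1}^ND_f(z_n^i,z_n^{i-1})\le h_n(p). \tag{3.1}
$$

By induction, each $C_n$ is closed, convex and contains $F$, so the scheme is well defined. We continue in three steps.

**Step 1.** *$\{x_n\}$ converges to a point $q\in\bigcap_nC_n$, and $D_f(q,x_1)\le D_f(p,x_1)$ for all $p\in F$.*

Since $x_n=P^f_{C_n}(x_1)$, we have $d_n:=D_f(x_n,x_1)\le D_f(p,x_1)$ for all $p\in F$. In particular, $\{x_n\}$ is bounded. For $m\ge n$ we have $x_m\in C_n$, so Lemma 2.1(b) gives

$$
0\le D_f(x_m,x_n)\le d_m-d_n .
$$

Thus the bounded sequence $\{d_n\}$ is nondecreasing and converges, and $\{x_n\}$ is Cauchy by (2.1). Its limit $q$ belongs to each of the closed sets $C_n$, and $D_f(q,x_1)=\lim_nd_n\le D_f(p,x_1)$.

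**Step 2.** *$z_n^i\to q$ for $i=0,1,\dots,N$.*

Since $e_n\to0$, we have $z_n^0\to q$. Fix $p\in F$, and put $q_t=q+t(p-q)$ for $0<t<1$. As $h_n$ is affine and $h_n(q)\ge0$,

$$
t\,h_n(p)\le(1-t)h_n(q)+t\,h_n(p)=h_n(q_t)\le D_f(q_t,z_n^0). \tag{3.2}
$$

By Lemma 2.2,

$$
\limsup_{n\to\infty}h_n(p)\le\frac{D_f(q_t,q)}{t}=\frac{f(q+t(p-q))-f(q)}{t}-\langle\nabla f(q),p-q\rangle .
$$

The right side tends to $0$ as $t\to0^+$. Hence (3.1) gives $D_f(z_n^i,z_n^{i-1})\to0$ for every $i\ge1$. Convergent sequences are bounded, so by (2.1), $z_n^{i-1}\to q$ implies $z_n^i\to q$. The claim follows by induction on $i$.

**Step 3.** *$q=P_F^f(x_1)$.*

Fix $i\in\{1,\dots,N\}$ and $(w,w^*)\in G(A_i)$. By Lemma 2.1(c), Step 2 and Lemma 2.2,

$$
\lambda_n^i\langle w^*,z_n^i-w\rangle\le D_f(w,z_n^{i-1})-D_f(w,z_n^i)\longrightarrow0 .
$$

Divide by $\lambda_n^i$ and pass to the limit along a subsequence on which $\lambda_n^i$ is bounded away from $0$. This gives $\langle w^*,q-w\rangle\le0$. Since $(w,w^*)\in G(A_i)$ was arbitrary, maximality yields $0^*\in A_iq$. Thus $q\in F$, and by Step 1 it minimizes $D_f(\cdot,x_1)$ over $F$. ∎

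Taking subdifferentials gives [8, Theorem 3.2] under the same weaker assumptions.

**Theorem 3.2.** *Let $E$, $f$, $\{e_n\}$ and $\{\lambda_n^i\}$ be as in Theorem 3.1. Let $g_1,\dots,g_N:E\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, with a nonempty set $F$ of common minimizers. In (1.1), take $y_n=z_n^N$, where $z_n^0=x_n+e_n$ and*

$$
z_n^i=\operatorname*{arg\,min}_{w\in E}\Big\{g_i(w)+\frac1{\lambda_n^i}D_f(w,z_n^{i-1})\Big\},\qquad i=1,\dots,N.
$$

*Then $\{x_n\}$ converges strongly to $P_F^f(x_1)$.*

*Proof.* The subdifferential of a proper lower semicontinuous convex function is maximal monotone [13], and its zeros are the minimizers of the function. If $z=\mathrm{Res}^f_{\lambda\partial g_i}(x)$, the subgradient inequality and the three-point identity give

$$
\lambda g_i(w)+D_f(w,x)\ge\lambda g_i(z)+D_f(z,x)+D_f(w,z),\qquad\forall w\in E.
$$

So $z$ is the unique minimizer of $g_i+\lambda^{-1}D_f(\cdot,x)$, and Theorem 3.1 applies with $A_i=\partial g_i$. ∎

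**Remark 3.3.** Step 1 is the usual Cauchy argument, found in [8–10]. The telescoping in (3.1) and the appeal to maximality in Step 3 are also standard. Identifying the limit by its minimizing property follows [9,10], and using a control condition only along a subsequence is in the spirit of [4].

The simplification comes from (3.2). Moving along a segment and dividing by $t$ recalls Minty's classical device for monotone operators, but we do not know of an earlier use of it for the half-spaces in this method. The proofs in [8–10] start instead from $D_f(x_{n+1},y_n)\to0$. Here $y_n$ is the second argument, so (2.1) applies only once $\{y_n\}$ is known to be bounded. That bound comes from a property of the conjugate $f^*$ in [9, Lemma 2.6] and from additional assumptions in [10, Definition 4.1].

With (3.2), no such bound is required, and the backward passage through the composition in [8, Step 4] disappears. The proof above also needs no conjugate function, no Yosida approximation, and no theorem on boundedness or uniform continuity of $\nabla f$.

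**Remark 3.4.** The assumptions on $f$ are strictly weaker than those in [8]. For $x=(\xi_k)\in\ell^2$, let

$$
f(x)=\tfrac12\|x\|^2+\sum_{k\ge1}\xi_k^{2k}.
$$

This function is finite, convex and lower semicontinuous. Its subgradient at each point is determined coordinatewise, so it is Gâteaux differentiable, and $D_f(y,x)\ge\frac12\|y-x\|^2$. However, it is unbounded on the ball of radius $2$.

The condition $\limsup_n\lambda_n^i>0$ cannot be dropped. Take $E=\mathbb R$, $f(x)=x^2/2$, $N=1$, $A_1=\partial|\cdot|$ and $x_1=1$. Given any positive sequence $\lambda_n^1\to0$, put $e_n=\lambda_n^1$. Then $y_n=x_n=1$ for all $n$, whereas $F=\{0\}$.

**Remark 3.5.** For completeness, we check that the resolvents in (1.1) are well defined. We use two results of Rockafellar [14] for reflexive spaces:

- The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.
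- A maximal monotone operator $T$ has a zero if $\langle z^*,z\rangle\ge0$ for all $(z,z^*)\in G(T)$ with $\|z\|$ sufficiently large.

Let $A$ be maximal monotone with $0^*\in Ap$, and let $\lambda>0$ and $x\in E$. Since $\nabla f=\partial f$ is maximal monotone with domain $E$, the operator $T=\lambda A+\nabla f-\nabla f(x)$ is maximal monotone. For $(z,z^*)\in G(T)$, the monotonicity of $A$ and the three-point identity give

$$
\langle z^*,z-p\rangle\ge\langle\nabla f(z)-\nabla f(x),z-p\rangle\ge D_f(z,x)-D_f(p,x).
$$

The right side is nonnegative for large $\|z\|$. After a translation by $p$, the second result shows that $T$ has a zero. The zero is unique because $\nabla f$ is strictly monotone, and by definition it is $\mathrm{Res}^f_{\lambda A}(x)$.
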